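# Counting Conditional Dependencies in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphical criteria tell us which conditional dependencies a minimal I-map guarantees. We ask how many it guarantees. If a DAG on $n$ variables with in-degrees $d_x$ is a minimal I-map of a strictly positive distribution, then at least $\sum_x d_x2^{n-1-d_x}$ dependency statements between single variables hold. We determine all cases of equality. For the complete DAG the minimum is exactly $2^n-n-1$, although no sound criterion can name more than $\binom n2$ of these statements. Without positivity this minimum drops to $\Theta(n^22^{n/2})$. Counting statements between sets, every positive distribution has at least two thirds as many dependencies as an explicit noisy-parity distribution with the same minimal I-map. The constant $2/3$ is best possible when the numbers of values of the variables are unrestricted.

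**Keywords:** probabilistic network, conditional dependence, minimal I-map, faithfulness, graphoid.

## 1 Introduction

A probabilistic network may hide independencies that its graph does not display, even when none of its arcs can be removed. Such networks are exceptional in the sense of Lebesgue measure [7], but simple mechanisms such as parity produce them [6, 8]. It is natural to ask how much dependence must remain.

Bouckaert [1] approached this question one statement at a time. He gave axioms for deriving dependencies from a minimal I-map of a positive distribution. He also gave a sufficient graphical condition for derivability, called coupling, and a necessary one, and he asked whether a simple criterion can close the gap between them. Later work treats undirected graphs [2] and, under further axioms, polytrees, undirected graphs and covariance graphs [9, 10, 11]. Faller and Janzing [3] use implied dependencies to tell which independence tests are redundant. All these results concern statements that hold in every distribution under consideration.

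We bound the number of dependencies instead, allowing different distributions to have different ones. We know of no earlier determination of this number for minimal I-maps. For statements between single variables, Bouckaert's necessary condition turns out to be right in number: the statements that meet it can be mapped injectively to true dependencies. For statements between sets it is right up to a factor of exactly $2/3$.

These bounds can be exponentially larger than the number of statements certified by any sound criterion, so they limit every possible improvement of coupling. There are even DAGs for which almost no statement is a dependency in all positive distributions with that minimal I-map, while in each such distribution almost all statements are dependencies.

Section 2 fixes notation and describes the distributions that we use. Section 3 counts dependencies between single variables. Section 4 counts dependencies between sets and compares the counts with what a criterion can read. The longer proofs are in the appendix.

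## 2 Conditional independence and minimal I-maps

We use the notation of [1]. Let $P$ be a distribution over a set $U$ of $n$ variables, each with finitely many values. We put no bound on the numbers of values. We call $P$ *positive* if every joint value has nonzero probability. Juxtaposition denotes union, and braces around single variables are dropped.

The *dependency pool* consists of the $4^n$ triples $(X,Z,Y)$ of disjoint subsets of $U$. We write $I(X,Z,Y)$ if $X$ and $Y$ are independent given $Z$, which includes the case that $X$ or $Y$ is empty. Otherwise we write $D(X,Z,Y)$. The set of dependencies of $P$ is $M_D(P)$. The first four axioms below hold for all distributions, and the fifth holds for positive ones [8].

| axiom | statement |
|---|---|
| symmetry | $I(X,Z,Y)\Leftrightarrow I(Y,Z,X)$ |
| decomposition | $I(X,Z,WY)\Rightarrow I(X,Z,Y)$ |
| weak union | $I(X,Z,WY)\Rightarrow I(X,ZW,Y)$ |
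| contraction | $I(X,ZW,Y)\wedge I(X,Z,W)\Rightarrow I(X,Z,WY)$ |
| intersection | $I(X,ZW,Y)\wedge I(X,ZY,W)\Rightarrow I(X,Z,WY)$ |

Let $G$ be a directed acyclic graph (DAG) on $U$. Fix an ordering in which parents precede children. The words *earlier*, *later* and *last* refer to this ordering. A node $x$ has predecessors $U_x$, parents $\pi_x$, in-degree $d_x=|\pi_x|$ and *family* $F_x=\pi_x\cup\{x\}$. The DAG is a *minimal I-map* of $P$ if and only if, for every $x$,

$$I(x,\pi_x,U_x\setminus\pi_x)\qquad\text{and}\qquad D(x,\pi_x\setminus y,y)\ \text{ for all }y\in\pi_x. \tag{1}$$

A trail is *blocked* by $Z$ if it has an inner node in $Z$ that is not head-to-head, or a head-to-head node that lies outside $Z$ together with all its descendants. If (1) holds and $Z$ blocks all trails between $X$ and $Y$, then $I(X,Z,Y)$ [13].

**Definition 2.1** *A triple $(X,Z,Y)$ is* **admissible** *for $G$ if some arc $y\to x$ has one end in $X$ and the other in $Y$, and $F_x\subseteq XYZ$. It is* **forced** *if it is a dependency in every positive distribution with minimal I-map $G$.*

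Admissibility is the necessary condition of [1, Lemma 4.1]. A criterion that is sound for positive distributions, such as coupling, can only read forced triples.

A triple $(x,Z,y)$ with single variables $x$ and $y$ is *elementary*. When counting elementary triples we identify $(x,Z,y)$ with $(y,Z,x)$. We write $e(P)$ for the number of elementary dependencies of $P$.

For $S\subseteq U$, let $H_S$ be the undirected graph on $S$ in which $u$ and $v$ are adjacent if $D(u,S\setminus uv,v)$. Let $N_S(u)$ be the set of neighbours of $u$ in $H_S$. Then $e(P)$ is the total number of edges in all the graphs $H_S$. The following is Lemma 3.1 of [1] in this language.

**Lemma 2.1** *For positive $P$, we have $D(X,Z,Y)$ if and only if $H_{XYZ}$ has an edge between $X$ and $Y$.*

We also need two standard properties of Markov boundaries [8].

**Lemma 2.2** *Let $P$ be positive with minimal I-map $G$.*

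*(a) If $u\in T\subseteq S$ and $N_S(u)\subseteq T$, then $N_T(u)=N_S(u)$.*

*(b) If $F_x\subseteq T\subseteq U_x\cup\{x\}$, then $N_T(x)=\pi_x$.*

**Proof:** By Lemma 2.1, $I(u,C,S\setminus uC)$ holds exactly when $N_S(u)\subseteq C$. In (a), decomposition therefore gives $N_T(u)\subseteq N_S(u)$. Put $C=N_T(u)$. Contraction of $I(u,T\setminus u,S\setminus T)$ and $I(u,C,T\setminus uC)$ gives the opposite inclusion. In (b), the first part of (1) gives $N_T(x)\subseteq\pi_x$. So $N_T(x)=N_{F_x}(x)$ by (a), and this equals $\pi_x$ by the second part of (1). □

Our examples use three constructions. The first is the *product* of distributions on $U$ [4]. The factors are sampled independently, and each variable is the tuple of its values in the factors. A triple is a dependency of the product if and only if it is a dependency of some factor. Products preserve positivity.

The second extends the coins and bell example of [8]. For nonempty $F\subseteq U$, give all variables the values $\pm1$ and let

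$$Q_F=2^{-n}\Big(1+\tfrac12\prod_{v\in F}v\Big).$$

The marginal on $S$ is uniform unless $F\subseteq S$. In that case the edges of $H_S$ are exactly the pairs in $F$.

**Definition 2.2** *The* **bell distribution** *$P_G$ is the product of the $Q_{F_x}$ for $x\in U$. Its graph $H_S$ is denoted by $K_S$.*

Thus $K_S$ is the union of the complete graphs on the families contained in $S$. In $K_{U_x\cup\{x\}}$ the neighbours of $x$ are its parents, and $K_{F_x}$ is complete. So (1) holds, and $G$ is a minimal I-map of $P_G$.

The third is a positive version of the common cause construction of Suppes and Zanotti [12].

**Lemma 2.3** *Let $P$ be a positive distribution on a nonempty set $V$ of variables with at least two values each. Then $P$ extends to a positive distribution on $Vz$ in which the variables of $V$ are mutually independent given $z$, and $H_{Tz}$ is the star with centre $z$ and leaves $T$ for every $T\subseteq V$.*

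**Proof:** Let $R_\varepsilon$ be the stochastic matrix that replaces each coordinate of a joint value of $V$, independently and with probability $\varepsilon$, by a uniform value. Since $R_0$ is the identity, $\mu=PR_\varepsilon^{-1}$ is a positive probability vector for small $\varepsilon>0$. Draw $z$ from $\mu$ and obtain $V$ from $z$ through $R_\varepsilon$. The result is positive and has marginal $P$. The variables of $V$ are independent given $z$, so $H_{Tz}$ has no edge inside $T$. Each $v\in T$ depends on $z$, so $v$ is not isolated, by Lemma 2.1 and decomposition. □

We call $z$ a *hub*. It satisfies (1) when it is placed last with parent set $V$. The construction can be repeated.

## 3 Counting elementary dependencies

An admissible elementary triple is given by an arc $y\to x$ and a set $S\supseteq F_x$. So the number of such triples is

$$a(G)=\sum_{x\in U}d_x\,2^{\,n-1-d_x}.$$

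They need not be dependencies. For example, take two dependent variables $p,q$ and add a hub $r$. For the ordering $p,q,r$ the minimal I-map is complete. The triple $(q,r,p)$ is admissible, but $I(q,r,p)$ holds. In exchange we have $D(q,\emptyset,r)$, which is not admissible. Our main theorem says that such exchanges can always be made, all at once and without using any dependency twice.

**Theorem 3.1** *Let $P$ be positive with minimal I-map $G$. There is an injective map that sends each admissible elementary triple $(x,Z,y)$, where $y\to x$, to a dependency $D(x,Z',y')$ with $y'Z'\subseteq yZ$. In particular, $e(P)\ge a(G)$.*

The map does not increase the size of the conditioning set. So the inequality also holds if both sides count only triples with $|Z|\le k$, for any $k$.

Call $G$ *nested* if every parent set with at least two elements is a family. Complete DAGs are nested, as are forests with in-degrees at most one and their transitive closures.

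**Theorem 3.2** *Let $P$ be positive with minimal I-map $G$. Then $e(P)=a(G)$ if and only if $G$ is nested and $M_D(P)=M_D(P_G)$.*

Both proofs are in the appendix. Summing over the in-degrees $0,\dots,n-1$ gives the following.

**Corollary 3.1** *Among positive distributions whose minimal I-map is the complete DAG on $n$ nodes, the least number of elementary dependencies is $2^n-n-1$.*

Binary variables suffice here. Take $P=2^{-n}(1+\sum_{k=2}^n2^{-k}v_1\cdots v_k)$ with $v_i=\pm1$. For $k\geq2$, the conditional mean of $v_k$ given its predecessors has the sign of $v_1\cdots v_{k-1}$, so (1) holds. The marginal on $S$ is a function of the longest initial segment contained in $S$ only, so $H_S\subseteq K_S$.

For an arbitrary DAG, the bell distribution is still within a constant factor of the minimum.

**Theorem 3.3** *Let $P$ be positive with minimal I-map $G$, and let every node that has parents have at least $\delta\ge1$ of them. Then*

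$$e(P_G)\le\min\Big\{\frac52,\ \frac32+\frac5\delta\Big\}\,e(P).$$

*For no $\delta$ can the factor be replaced by a number below $3/2$.*

The next theorem shows that positivity accounts for half of the exponent in Corollary 3.1.

**Theorem 3.4** *Among all distributions, positive or not, whose minimal I-map is the complete DAG on $n$ nodes, the least number of elementary dependencies is $\Theta(n^22^{n/2})$.*

These two theorems are also proved in the appendix.

## 4 Counting in the dependency pool

Let $A(G)$ be the number of admissible triples in the whole pool. It is convenient to think of a uniformly random triple. It puts each variable independently in $X$, in $Y$, in $Z$ or in none of them, each with probability $1/4$.

Our extremal example is the DAG $G_m$ on $n=4m$ nodes. Its first $2m$ nodes carry $m$ disjoint arcs. They are followed by $z_1,\dots,z_{2m}$, each of which has all earlier nodes as parents. Each of the $m$ arcs joins $X$ to $Y$ with probability $1/8$, so

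$$A(G_m)\ge\big(1-(7/8)^m\big)4^n. \tag{2}$$

**Theorem 4.1** *Let $P$ be positive with minimal I-map $G$. Then*

$$|M_D(P)|\ \ge\ \tfrac23\,|M_D(P_G)|\ \ge\ \tfrac23\,A(G).$$

*In neither lower bound on $|M_D(P)|$ can $2/3$ be replaced by a larger constant.*

**Proof:** Every admissible triple is a dependency of $P_G$, which gives the second inequality. For the first, group the triples other than $(\emptyset,\emptyset,\emptyset)$ into classes of three under cyclic rotation. Fix a class with parts $X,Y,Z$ and put $S=XYZ$. By Lemma 2.1, the number of dependencies of $P$ in the class is the number of pairs of parts that are joined in $H_S$. The same holds for $P_G$ and $K_S$.

Suppose that an edge of $K_S$ leaves a part, say $X$. Then some family $F_x\subseteq S$ meets both $X$ and $S\setminus X$. In $H_{F_x}$ the node $x$ is adjacent to all others, so $D(F_x\cap X,\emptyset,F_x\setminus X)$. By decomposition $D(X,\emptyset,S\setminus X)$, so an edge of $H_S$ leaves $X$ too.

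Hence, if $P_G$ has a dependency in the class, so does $P$. If $P_G$ has two or three, then edges leave all three parts, and $P$ has at least two. This proves the first inequality.

For sharpness, take the bell distribution of $m$ disjoint arcs and add $z_1,\dots,z_{2m}$ one after another as hubs. The result $P$ is positive and has minimal I-map $G_m$. With probability $1-4^{-2m}$, the set $XYZ$ contains a hub. Then $H_{XYZ}$ is a star centred at its last node. That node is in $Z$ with conditional probability $1/3$, and in that case $I(X,Z,Y)$ holds. So $|M_D(P)|\le(2/3+4^{-2m})4^n$. Compare this with (2) and let $m\to\infty$. □

Theorem 4.1 determines the least size of $M_D(P)$, for every DAG, within a factor $3/2$. We now compare the number of dependencies with the number of forced triples.

**Theorem 4.2**

*(a) For the complete DAG, the only forced elementary triples are the $\binom n2$ dependencies in (1).*

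*(b) For $G_m$, at most a fraction $2(3/4)^{2m}$ of the pool is forced. In every positive distribution with minimal I-map $G_m$, at least a fraction $\frac23(1-(7/8)^m)$ of the pool consists of dependencies.*

*(c) For the disjoint union of $m\ge11$ copies of $G_m$, the corresponding fractions are at most $2m(3/4)^{2m}$ and at least $1-2^{-m}$.*

The proof is in the appendix. By (a) and Corollary 3.1, no sound criterion reads an elementary dependency from the complete DAG beyond those used to construct it, although exponentially many hold. By (b), any sound criterion reads from $G_m$ only an exponentially small fraction of the dependencies, whichever positive distribution has $G_m$ as its minimal I-map.

## 5 Conclusions

A minimal I-map of a positive distribution can guarantee far more dependencies than it identifies. For elementary statements, the number of admissible triples is a lower bound, and it is attained precisely for nested DAGs. For the whole pool it is a lower bound after multiplication by the sharp constant $2/3$. The lower bounds of Theorems 3.1, 3.3 and 4.1 use only the five axioms, so they also hold for regular Gaussian distributions.

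Two questions remain open. The best constant $c$ such that $e(P)\ge c\,e(P_G)$ for all DAGs lies between $2/5$ and $2/3$. We have shown it to be $2/3$ only in the limit of large in-degrees. Further, our sharpness examples for the constants use variables with many values, and better constants may hold when the number of values is bounded.

## Appendix

Until the example for Theorem 3.3, $P$ is positive with minimal I-map $G$.

Let $c\in N_S(v)$. We say that $c$ is *enclosed* by $v$ in $S$ if $v\to c$ is an arc and $\pi_c\subseteq N_S(v)\cup\{v\}$. We call $c$ a *free* neighbour of $v$ if it is neither a parent of $v$ nor enclosed by $v$. Both notions depend on $S$ only through $N_S(v)$.

**Lemma A1** *Let $F_x\subseteq S$ and $y\in\pi_x$, and suppose that $xy$ is not an edge of $H_S$. Then $x$ has a free neighbour in $H_S$. If $y$ is the last parent of $x$, then $y$ has one too.*

**Proof:** Put $v=x$ for the first claim and $v=y$ for the second. In both cases, no parent of a node of $F_x$ is later than $v$.

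Suppose that $v$ has no free neighbour. Then $N_S(v)=BW$, where $B\subseteq\pi_v$ and the nodes of $W$ are enclosed by $v$. Put $J=F_x\setminus vB$. The end of the arc $y\to x$ other than $v$ is not a neighbour of $v$, so it lies in $J$. It is the only node of $J$ that can be later than $v$, so $J\cap W=\emptyset$. By Lemma 2.1 and decomposition,

$$I(J,BW,v). \tag{3}$$

We claim that $vB$ blocks every trail from $W$ to $J$. Follow the trail from its final visit to $W$, at a node $w$.

- Suppose that the next node is a parent of $w$. It is not in $W$, so it is in $vB$, because $w$ is enclosed. It is an inner node and is not head-to-head. So the trail is blocked.
- Suppose that the next node is a child of $w$. Continue as long as the arcs point forward. All nodes met are later than $v$, so none of these arcs enters $J$. We therefore stop at a head-to-head node. This node and its descendants are later than $v$, and hence outside $vB$. So the trail is blocked.

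Thus $I(J,Bv,W)$. Intersection with (3), followed by decomposition, gives $I(J,B,v)$. By Lemma 2.1, $xy$ is not an edge of $H_T$ for $T=vBJ=F_x\cup B$. Since $B\subseteq U_x$, this contradicts Lemma 2.2(b). □

For $S\supseteq F_x$, the *cell* $(x,S)$ is the collection of the sets $S\setminus C$ with $C\subseteq\pi_x$. For fixed $x$, the cells partition the sets that contain $x$. Given a cell, we write

$$B=\pi_x\cap N_S(x),\qquad J=\pi_x\setminus B,\qquad j=|J|.$$

If $j\ge1$, Lemmas A1 and 2.2(a) give the following fact.

> (∗) In each of the $2^j$ graphs $H_{S\setminus C}$ with $C\subseteq J$, the node $x$ is adjacent to the $d_x-j$ nodes of $B$ and to a free neighbour.

We also use that, for $1\le j\le d$,

$$j(d-j+1)=d+(j-1)(d-j)\ge d. \tag{4}$$

**Theorem 3.1** *The admissible elementary triples $(x,Z,y)$, where $y\to x$, can be mapped injectively to dependencies $D(x,Z',y')$ with $y'Z'\subseteq yZ$.*

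**Proof:** Every edge of every graph $H_T$ distributes one unit between its ends. If one end is enclosed by the other in $T$, the enclosed end receives the whole unit. Otherwise the edge is *split*, and each end receives $1/2$. So a node receives at least $1/2$ from an edge to a parent, and an edge to a free neighbour is split.

The *income* of a cell $(x,S)$ is the total that $x$ receives in the graphs $H_T$ with $T$ in the cell. The incomes of all cells sum to $e(P)$. We show that each income is at least $d_x$.

*Case 1: $j\ge1$.* Each edge listed in (∗) gives $x$ at least $1/2$. By (4), the income is at least

$$2^{j-1}(d_x-j+1)\ \ge\ j(d_x-j+1)\ \ge\ d_x.$$

*Case 2: $j=0$.* Let $y\in\pi_x$. If $x$ is enclosed by $y$ in $S$, then the edge $xy$ of $H_S$ gives $x$ one unit. Otherwise some $p\in\pi_x\setminus y$ is not in $N_S(y)$. By Lemma 2.2(a) applied to $y$, the pair $xy$ is an edge of both $H_S$ and $H_{S\setminus p}$. Each of these two edges gives $x$ at least $1/2$. Summing over $y$, the income is at least $d_x$.

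Each admissible elementary triple has the form $(x,S\setminus xy,y)$ for a unique cell $(x,S)$ and parent $y$. So $d_x$ triples belong to each cell $(x,S)$. Allow each of them to be matched to any edge at $x$ in any graph $H_T$ with $T$ in that cell.

Any $k$ triples belong to cells with total income at least $k$. Each edge supplies only one unit, so at least $k$ edges are available to these triples. By Hall's theorem [5], all triples can be matched to distinct edges. This is the required map. □

**Theorem 3.2** *$e(P)=a(G)$ if and only if $G$ is nested and $M_D(P)=M_D(P_G)$.*

**Proof:** Let $G$ be nested and let $uv$ be an edge of $K_S$. Take the earliest $x$ with $\{u,v\}\subseteq F_x\subseteq S$. If $x\notin\{u,v\}$, then $\pi_x$ is an earlier family with the same property, which is impossible. So all elementary dependencies of $P_G$ are admissible, and $e(P_G)=a(G)$.

Conversely, let $e(P)=a(G)$. Then every cell $(x,S)$ has income exactly $d_x$. Hence the contributions listed in Cases 1 and 2 are its only nonzero ones, and each contribution estimated by $1/2$ comes from a split edge.

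Suppose that a split edge exists. Let $u$ be the earliest node that lies on one, say on $uv$ in $H_T$. Then $v$ is later than $u$, so it is not a parent of $u$. Case 2 lists only edges to parents, so the cell $(u,S)$ containing $T$ falls under Case 1. Its edges from $u$ to $B$ are split, so $B=\emptyset$ by the choice of $u$. The last parent $y$ of $u$ is therefore not adjacent to $u$ in $H_S$. By Lemma A1, $y$ has a free neighbour and so lies on a split edge. This contradicts the choice of $u$.

So no edge is split. Then every cell $(x,S)$ falls under Case 2, with $x$ enclosed by each of its parents. This says that $F_x$ is complete in $H_S$ whenever $F_x\subseteq S$. Moreover, every edge of $H_S$ has an enclosed end, so it is an arc $y\to x$ with $F_x\subseteq S$. Hence $H_S=K_S$ for all $S$, and $M_D(P)=M_D(P_G)$ by Lemma 2.1.

Finally, let $d_x\ge2$ and let $b$ be the last parent of $x$. Every other parent $p$ is adjacent to $b$ in $H_{F_x}$. So $p\to b$ is an arc and $F_b\subseteq F_x$. It follows that $\pi_x=F_b$. □

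**Theorem 3.3** *If all nonzero in-degrees are at least $\delta$, then $e(P_G)\le\min\{5/2,\ 3/2+5/\delta\}\,e(P)$. No factor below $3/2$ is valid for any $\delta$.*

**Proof of the bound:** Call an edge of $K_S$ *missing* if it is not in $H_S$. Then $e(P_G)-e(P)$ is at most the total number of missing edges over all $S$. Each missing edge of $K_S$ lies in some family $F_x\subseteq S$.

Fix a cell $(x,S)$. For $b\in B$, let $m_b$ be the number of nodes of $\pi_x\setminus b$ that are not in $N_S(b)$. A missing edge in $F_x$ either has an end in $B$ or lies in $Jx$. So the number of such edges is at most

$$\sum_{b\in B}m_b+\binom{j+1}2. \tag{5}$$

By Lemma 2.2(a) applied to $b$, the edge $xb$ occurs in at least $2^{m_b}\ge2m_b$ graphs of the cell. Let $\sigma$ be the sum of the degrees of $x$ over the graphs of the cell. The numbers $\sigma$ of all cells sum to $2e(P)$.

If $j\ge1$, then (∗) supplies $2^j$ further edges, from $x$ to non-parents. Since $\binom{j+1}2\le\frac34 2^j$, expression (5) is at most $\frac34\sigma$. Summing over the cells gives $e(P_G)\le\frac52e(P)$.

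For the other bound we sum the two terms of (5) separately. An arc determines its head $x$, and a set containing $x$ determines its cell. So the occurrences of the edges $xb$ counted above are all distinct, and the first terms sum to at most $e(P)/2$. For $j\ge1$ we have $j^2(j+1)\le5\cdot2^j$. With (4) and (∗), this gives

$$\binom{j+1}2\le\frac{5\cdot2^j}{2j}\le\frac{5\cdot2^j(d_x-j+1)}{2d_x}\le\frac{5\sigma}{2\delta}.$$

So the second terms sum to at most $5e(P)/\delta$.

**The example:** Let $k\ge2$ and put

$$r=k^2,\qquad w=r^2,\qquad s=k2^r,\qquad m=r^s.$$

Let $i$ range over the $m$ points of the grid $\{1,\dots,r\}^s$, and let $\ell$ range over its $sm/r$ axis-parallel lines. Each point lies on $s$ lines, any two of which meet only in that point. Let $h$ range over $1,\dots,2^w$. The DAG $G$ has the following nodes, in this order:

- nodes $a_i$, and disjoint blocks $W_h$ of $w$ nodes each, all without parents;
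- nodes $x_{ih}$ with parents $W_h\cup\{a_i\}$;
- nodes $c_{\ell h}$ with parents $W_h\cup\{x_{ih}:i\in\ell\}$;
- nodes $z_1,\dots,z_k$, each with all earlier nodes as parents.

All nonzero in-degrees exceed $w$. Obtain $P$ from the product $P_G$ by replacing the factor of each $x_{ih}$ by

$$2^{-n}\prod_{q=0}^{k}\big(1+\tfrac12t_qt_{q+1}\big).$$

Here $t_0=a_i$, $t_q=z_q$ for $1\le q\le k$, and $t_{k+1}$ is the product of the variables in $x_{ih}W_h$.

Summing out an inner variable of this chain merges two terms $1+\rho tt'$ and $1+\rho't't''$ into $1+\rho\rho'tt''$. Summing out an end, or a variable of $x_{ih}W_h$, deletes the term that contains it. So the edges that this factor contributes to $H_S$ are of two kinds.

- *Chain edges* join consecutive members of $a_i,z_1,\dots,z_k$ among those in $S$.
- If $x_{ih}W_h\subseteq S$ and $S$ meets that sequence, the other edges lie within the set formed by $x_{ih}W_h$ and the last member of the sequence in $S$.

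If $S$ contains no $z_q$, these edges are exactly those of the replaced factor. So (1) holds for all nodes before $z_1$. It holds for the $z_q$ because their factors were kept. Thus $P$ is positive with minimal I-map $G$.

Let $S$ be a uniformly random subset of $U$, so that $e(P)/2^n$ is the expected number of edges of $H_S$. The expected number of blocks contained in $S$ is $1$. We obtain the following bounds. Edges due to the factors of the $z_q$ are counted in the last row only.

| edges | expected number at most |
|---|---|
| from $x_{ih}$ to $W_h$ | $mw/2$ |
| from $a_i$ to a block, which requires that no $z_q$ is in $S$ | $2^{-k}mw$ |
| inside a block, or from a block to the last $z_q$ in $S$ | $w^2$ |
| from $x_{ih}$ to $a_i$ or to a $z_q$ | $m$ |
| the remaining pairs in the families of the $c_{\ell h}$, at most $2w$ in each | $(sm/r)\,2^{-r-1}\,2w=mw/k$ |
| chain edges | $m+k$ |
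| edges due to the factors of the $z_q$ | $k$ |

The last row uses $\binom f22^{-f}\le1$ for a family of size $f$. As $k\to\infty$, the total is $(1/2+o(1))mw$.

In $K_S$, the expected number of edges from the $a_i$ to the blocks is at least $mw/4$. Next, condition on $x_{ih}W_h\subseteq S$. Each of the $s$ families of the $c_{\ell h}$ with $i\in\ell$ needs $r$ more nodes to lie in $S$, and these sets of nodes are disjoint. So at least one of the families lies in $S$ with probability $1-(1-2^{-r})^s\ge1-\exp(-k)$. The edges from the $x_{ih}$ to their blocks therefore contribute at least $(1/2-o(1))mw$.

Hence $e(P_G)/2^n\ge(3/4-o(1))mw$, and $e(P_G)/e(P)\ge3/2-o(1)$. □

**Theorem 3.4** *Without the assumption of positivity, the least value of $e(P)$ for the complete DAG is $\Theta(n^22^{n/2})$.*

**Proof:** Let $n\ge4$ and number the variables $1,\dots,n$. Write $[k]=\{1,\dots,k\}$ and $h=\lfloor n/2\rfloor$. Condition (1) says that $D(k,[k-1]\setminus i,i)$ for all $i<k$.

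*Upper bound.* For each pair $i<k\le h$, take a factor in which $i,k,k+1,\dots,n$ are copies of one fair coin and the other variables are independent coins. It has the required dependency for $i$ and $k$. All its elementary dependencies $(u,Z,v)$ have $Z\subseteq[h]$.

For each $k>h$, take the factor $Q_{[k]}$. It has the required dependencies for $k$. All its elementary dependencies have $[h]\subseteq uvZ$. The product $P$ of all these factors satisfies (1), and $e(P)\le\binom n2(2^h+2^{n-h})$.

*Lower bound.* We use only the first four axioms. First, $D(i,C,V)$ implies at least $|V|$ dependencies $D(i,CV',v)$ with $V'\subseteq V$ and $v\in V\setminus V'$. Indeed, for each enumeration $v_1,v_2,\dots$ of $V$, contraction shows that $D(i,Cv_1\cdots v_{q-1},v_q)$ for some $q$. The $|V|$ cyclic shifts of one enumeration give different statements, since $q$ and $v_q$ determine the shift.

Fix $i\in[h]$. Put $L=[h]\setminus i$ and $O=\{h+2,\dots,n\}$. Both sets have at least $h-1$ elements, and $D(i,L,h+1)$ holds.

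Suppose first that $D(i,C,O)$ for all $C\subseteq L$ with $|C|\le|L|/2$. There are at least $2^{|L|-1}$ such sets. Each gives $|O|$ elementary dependencies with end $i$, and different sets $C$ give different ones.

Otherwise $I(i,C,O)$ holds for one such $C$. Put $V=(L\setminus C)\cup\{h+1\}$. Then $D(i,CO',V)$ for every $O'\subseteq O$. If not, contraction with $I(i,C,O')$ and decomposition would give $I(i,C,V)$, and weak union would give $I(i,L,h+1)$. So we obtain at least $|V|2^{|O|}$ elementary dependencies with end $i$.

In both cases $i$ is an end of at least $(h-1)2^{h-2}$ elementary dependencies. Each dependency has two ends, so $e(P)\ge h(h-1)2^{h-3}$. □

**Theorem 4.2** *(a) The complete DAG forces only the elementary triples in (1). (b) $G_m$ forces at most a fraction $2(3/4)^{2m}$ of the pool, while each positive distribution with this minimal I-map has at least a fraction $\frac23(1-(7/8)^m)$ of dependencies. (c) For $m\ge11$ disjoint copies of $G_m$, the bounds are $2m(3/4)^{2m}$ and $1-2^{-m}$.*

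**Proof:** (a) Let $(x,Z,y)$ be forced, with $y$ earlier than $x$. It is a dependency of $P_G$, so $xyZ$ contains an initial segment that includes $x$. Thus $F_x\subseteq xyZ$.

Now start from one coin and add $n-1$ hubs. This distribution also has the complete DAG as a minimal I-map, and its graph $H_{xyZ}$ is a star centred at the last node of $xyZ$. So $x$ is that last node, and $xyZ=F_x$.

(b) The second claim follows from Theorem 4.1 and (2). For the first, suppose that $Z$ contains some $z_q$ and that one of the first $2m$ nodes lies outside $XYZ$. Each condition fails with probability $(3/4)^{2m}$, so it suffices to show that such a triple is not forced.

Extend the bell distribution of the $m$ arcs by the single hub $z_q$, and let the other $z_i$ be independent coins. Take the product of this distribution with all the $Q_{F_{z_i}}$. The product is positive and satisfies (1) for $G_m$. In the first factor all other variables are mutually independent given $z_q$, so $I(X,Z,Y)$ holds there. It holds in the other factors because no $F_{z_i}$ is contained in $XYZ$. So it holds in the product.

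(c) If the restriction of a triple to each copy is not forced, choose a witnessing distribution on each copy and make the copies independent. This shows that the triple is not forced. The first bound now follows from (b).

In any positive distribution with the given minimal I-map, the copies are mutually independent, and the marginal on each copy satisfies (1) for $G_m$. So a triple is an independency only if all its $m$ restrictions are. The restrictions of a random triple are independent and uniform. By (b), each is a dependency with probability at least $1/2$ when $m\ge11$. This gives the second bound. □
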